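\documentclass{article}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pn}{\hat P_n}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\sD}{\mathsf D}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Efficiency Beyond Data Reweighting:\\ Whitened Kernel Method of Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

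\begin{document}
\maketitle

\begin{abstract}
Conditional moment restrictions define many of the estimation problems of causal inference and econometrics.
The \emph{kernel method of moments} (KMM) of \citet{kmm} solves them by fitting a distribution that need not be a reweighting of the sample.
Its efficiency theorem, however, requires a reference measure with mass only $O_p(1/n)$ outside the sample.
We remove this requirement. For smooth moment functions on a compact space, KMM with a whitened kernel attains the semiparametric efficiency bound for \emph{every} reference measure at bounded Kullback--Leibler divergence from the population distribution.
For a fixed reference measure, the fitted distribution also converges in total variation, which no reweighting of continuous data can do.
We further derive the exact limit law of the original estimator. It shows that the published efficiency claim fails at fixed entropy regularization and holds if the regularization parameter diverges.
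For smooth kernels our results allow instrument penalties well below the order $n^{-1/2}$ required by earlier efficiency theorems for kernel estimators.
\end{abstract}

\section{Introduction}
Instrumental variable regression, off-policy evaluation and many structural models in economics can be written as conditional moment restrictions (CMR).
Generalized empirical likelihood (GEL) estimators treat such problems by looking for the distribution closest to the sample under which the restrictions hold \citep{newey04,din,fgel}.
With a $\varphi$-divergence as the distance, the candidates are reweightings of the data.
\citet{kmm} proposed to use maximum mean discrepancy (MMD) instead, together with an entropy penalty of strength $\epsilon$ relative to a reference measure $\omega$.
Their main result (Theorems~3.4 and~3.7 and Corollary~3.8) states that this KMM estimator attains the efficiency bound of \citet{chamberlain}.

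That result assumes $\omega=(1-\alpha)\Pn+\alpha Q$ with $\alpha=O_p(1/n)$, where $\Pn$ is the empirical distribution.
The part of $\omega$ that goes beyond the data thus has the weight of a bounded number of observations.
Continuous reference measures are excluded, and so are mixtures with fixed $\alpha$.
The later Sinkhorn method of moments \citep{smm} also leaves the support of the sample, but its guarantee is $\sqrt n$-consistency.
In this work we show that efficiency and a consistent continuous fit of the population distribution can be obtained from one estimator.

\paragraph{Our Contributions}
\begin{enumerate}
\item We prove that KMM with a whitened kernel is efficient whenever $\KL(P_0\|\omega)=O_p(1)$ (Theorem~\ref{th:white}). The reference measure need not converge to the population distribution $P_0$.
\item We prove that the fitted distribution estimates expectations with the efficient influence function. For fixed $\omega$ it converges to $P_0$ in Kullback--Leibler divergence (Theorem~\ref{th:dist}).
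\item We find the limit law of the original estimator (Theorem~\ref{th:fixed}). For fixed $\epsilon$ it differs from the published one, as an explicit counterexample confirms. We characterize efficiency, bound the loss, and show that $\epsilon\to\infty$ removes it.
\item For the original estimator we relax $\alpha=O_p(1/n)$ to $\alpha=o_p(n^{-1/2})$ when $Q$ has a bounded instrument density ratio, and we show that this order is sharp. We also extend the range of instrument penalties $n^{-\xi}$ from $\xi<1/2$ to $\xi<1$ for smooth kernels, and to every $\xi>0$ under a density condition.
\end{enumerate}
Section~\ref{sec:background} recalls the setting and Section~\ref{sec:main} states the results.
Section~\ref{sec:examples} works out two examples. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}
\paragraph{Conditional Moment Restrictions}
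We observe $n$ independent copies of $W=(X,Z)\sim P_0$ on $\cW=\mathcal X\times\mathcal Z$.
We write $P\phi=E_P[\phi]$, and $|\cdot|$ is the Euclidean norm.
A moment function $\psi:\mathcal X\times\Theta\to\R^m$ identifies $\theta_0\in\Theta\subset\R^p$ through
\begin{equation}\label{eq:cmr}
E[\psi(X;\theta_0)\mid Z]=0\quad P_Z\text{-a.s.}
\end{equation}
Put $\psi_\theta=\psi(\cdot;\theta)$, $\psi_0=\psi_{\theta_0}$, $V(Z)=E[\psi_0\psi_0^T\mid Z]$ and $D(Z)=E[\nabla_\theta\psi(X;\theta_0)\mid Z]\in\R^{m\times p}$.
The efficiency bound of \citet{chamberlain} is $\Xi_0=E[D^TV^{-1}D]^{-1}$.

\paragraph{Reproducing Kernel Hilbert Spaces}
Let $k$ and $l$ be measurable kernels on $\cW$ and $\mathcal Z$, bounded by one, with separable reproducing kernel Hilbert spaces (RKHS) $\cF$ and $\cH_l$.
The instrument space is $\cH=\cH_l^m$.
For $\rho>0$ let $\|h\|_\rho^2=E|h(Z)|^2+\rho\|h\|_\cH^2$, and define
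\[
\ell_\rho(z)=\sup\{h(z)^2:h\in\cH_l,\ \|h\|_\rho\le1\},\qquad
N(\rho)=E\,\ell_\rho(Z),\qquad N_\infty(\rho)=\sup_{z\in\mathcal Z}\ell_\rho(z).
\]
Then $N(\rho)\le N_\infty(\rho)\le1/\rho$.
Moreover $N(\rho)=\sum_j\sigma_j/(\sigma_j+\rho)$ is the usual effective dimension \citep{cdv}, where $\sigma_j$ are the eigenvalues of $l$ on $L^2(P_Z)$.

\paragraph{Kernel Method of Moments}
Let $\omega$ be a probability measure on $\cW$ and $\varphi^*$ the conjugate of an entropy function.
The KMM estimator \citep[Definition~3.3]{kmm} minimizes the profile
\begin{equation}\label{eq:profile}
R(\theta)=\sup_{\eta\in\R,\,f\in\cF,\,h\in\cH}\ \Pn f+\eta-\frac12\|f\|_\cF^2-\frac{\lambda_n}2\|h\|_\cH^2
-\epsilon_n\int\varphi^*\Big(\frac{f+\eta-\psi_\theta^Th}{\epsilon_n}\Big)\,\mathrm d\omega .
\end{equation}
Throughout, tuning parameters are positive and deterministic, while $\omega$ may depend on $n$ and on the data.

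\section{Efficient Kernel Method of Moments}\label{sec:main}
We first determine what KMM does with a fixed kernel. The answer suggests a choice of kernel, which we then analyze.
The proofs are in Appendix~\ref{sec:proofs}. We assume throughout that
\begin{itemize}
\item[a)] $\Theta$ is compact and $\theta_0\in\operatorname{int}(\Theta)$ is the only solution of \eqref{eq:cmr};
\item[b)] $\psi(x;\cdot)$ is continuous on $\Theta$ and differentiable on a ball around $\theta_0$. A function $B(x)\ge1$ with $E[B(X)^4\mid Z]\le C$ bounds $|\psi(x;\cdot)|$ on $\Theta$, and bounds the norm and the Lipschitz constant of $\nabla_\theta\psi(x;\cdot)$ on the ball;
\item[c)] $V(Z)\succeq cI$ almost surely for some $c>0$;
\item[d)] the columns of $D$ are linearly independent in $L^2(P_Z)^m$;
\item[e)] $\cH$ is dense in $L^2(P_Z)^m$.
\end{itemize}
Conditions b) and c) are stronger than their counterparts in \citet{kmm}, although they allow unbounded moment functions.
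Condition d), which is that of \citet{vmm}, is weaker: \citet{kmm} require $\operatorname{rank}D(Z)=p$ almost surely, which forces $m\ge p$.

\subsection{Asymptotic Properties for a Fixed Kernel}
Define $\iota:\cF\to L^2(P_0)$ by $\iota f=f-P_0f$, and let $T=\iota\iota^*$, so that $0\preceq T\preceq I$.
Define $A:L^2(P_Z)^m\to L^2(P_0)$ by $Ah=\psi_0^Th$. Then $A^*A$ is multiplication by $V$.
For $\epsilon\in(0,\infty]$ set
\[
\Omega_\epsilon=A^*(I+T/\epsilon)^{-1}A,\qquad h_\epsilon=\Omega_\epsilon^{-1}D,\qquad
J_\epsilon=E[D^Th_\epsilon],\qquad \Xi(\epsilon)=J_\epsilon^{-1}E[h_\epsilon^TVh_\epsilon]J_\epsilon^{-1},
\]
where operators act on matrices column by column.
By b)--d), $\Omega_\epsilon$ is bounded with bounded inverse and $J_\epsilon$ is positive definite.

\begin{theorem}[Asymptotic Normality]\label{th:fixed}
Assume a)--e) and that
\begin{itemize}
\item[f)] $\varphi^*:\R\to(-\infty,\infty]$ is convex and $C^3$ near zero, with $\varphi^*(0)=0$ and $(\varphi^*)'(0)=(\varphi^*)''(0)=1$;
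\item[g)] $\epsilon_n\to\epsilon\in(0,\infty]$, and $\rho_n:=\epsilon_n\lambda_n$ satisfies $\rho_n\to0$ and $N(\rho_n)N_\infty(\rho_n)=o(n)$;
\item[h)] $\omega=(1-\alpha)\Pn+\alpha Q$ with $\alpha\in[0,1]$, $B\le C$ $Q$-a.s., and $\alpha q_n=O_p(n^{-1/2})$, where
$q_n^2=1+\sup\{Q|h|^2:h\in\cH,\ \|h\|_{\rho_n}\le1\}$.
\end{itemize}
Let $R(\hat\theta)\le\inf_\Theta R+o_p(\epsilon_n/n)$. Then $\hat\theta-\theta_0=O_p(n^{-1/2})$.
If $\alpha q_n=o_p(n^{-1/2})$, then
\begin{equation}\label{eq:linear}
\sqrt n(\hat\theta-\theta_0)=-J_\epsilon^{-1}\sqrt n\,\Pn[h_\epsilon^T\psi_0]+o_p(1)\overset d\to\mathcal N(0,\Xi(\epsilon)).
\end{equation}
If instead $Q$ is fixed, $Q\le CP_0$ and $\sqrt n\,\alpha\overset p\to\alpha_0\in[0,\infty)$, then the limit is normal with the same covariance and with mean
$-\alpha_0J_\epsilon^{-1}Q[(I+T/\epsilon)^{-1}(h_\epsilon^T\psi_0)]$.
\end{theorem}

\begin{corollary}[Efficiency]\label{cor:eff}
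We have
\[
\Xi_0\preceq\Xi(\epsilon)\preceq\Big(1+\frac1{4\epsilon(1+\epsilon)}\Big)\Xi_0 .
\]
Equality $\Xi(\epsilon)=\Xi_0$ holds if and only if $h_\epsilon=V^{-1}DM$ for a constant matrix $M$.
In particular, the estimator in \eqref{eq:linear} is efficient if $\epsilon_n\to\infty$.
\end{corollary}

\begin{remark}
Theorem~3.7 of \citet{kmm} asserts the covariance $\Xi_0$ for fixed $\epsilon$. Section~\ref{sec:examples} gives a counterexample.
The proof of their Theorem~A.2 infers $E[k(W,\cdot)\,\psi_0^Th]=0$ from $E[\psi_0^Th]=0$, which does not follow.
This cross-covariance is what produces the factor $(I+T/\epsilon)^{-1}$.
\end{remark}

\begin{remark}
Since $q_n^2\le1+N_\infty(\rho_n)=o(n)$, the choice $\alpha=O_p(1/n)$ always gives $\alpha q_n=o_p(n^{-1/2})$.
If $Q_Z\le CP_Z$, then $q_n$ is bounded and $\alpha=o_p(n^{-1/2})$ suffices.
\end{remark}

\begin{remark}\label{rem:rates}
Let $\rho_n=n^{-\xi}$. As $\sum_j\sigma_j\le1$, dominated convergence gives $N(\rho)=o(1/\rho)$, so g) holds for every kernel when $0<\xi\le1/2$.
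If $l$ is a $C^\infty$ kernel on $\R^d$ and $\mathcal Z$ is bounded, then $\sigma_j$ decays faster than any power. Hence $N(\rho)=O(\rho^{-t})$ for all $t>0$, and every $\xi<1$ is allowed.
Suppose in addition that $\mathcal Z$ is a cube on which $P_Z$ has a density bounded below.
The interpolation inequality $\|h\|_\infty\le C_s\|h\|_2^{1-d/(2s)}\|h\|_{H^s}^{d/(2s)}$ gives $N_\infty(\rho)=O(\rho^{-d/(2s)})$ for all $s>d/2$, and every $\xi>0$ is allowed.
\end{remark}

\subsection{Our Method}
Theorem~\ref{th:fixed} reveals a conflict.
Efficiency is guaranteed when the entropy term dominates the MMD, but the estimator then inherits any bias of $\omega$.
To make $\omega$ harmless we let $\epsilon_n\to0$. The MMD must then supply the efficient weighting by itself.

\begin{definition}[Whitened KMM]
For $\gamma_n>0$ equip $\cF$ with the inner product
\[
\langle f,f'\rangle_n=\Cov_{\Pn}(f,f')+\gamma_n\langle f,f'\rangle_\cF .
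\]
The whitened profile $R^{\mathrm w}$ is \eqref{eq:profile} with $\|f\|_n$ in place of $\|f\|_\cF$ and with the Kullback--Leibler conjugate $\varphi^*(t)=\exp(t)-1$.
A whitened KMM estimator is any $\hat\theta$ with $R^{\mathrm w}(\hat\theta)\le\inf_\Theta R^{\mathrm w}+o_p(1/n)$.
\end{definition}
This is KMM with the kernel $k_n(w,w')=\langle k(w,\cdot),(\hat\Sigma+\gamma_n)^{-1}k(w',\cdot)\rangle_\cF$, where $\hat\Sigma$ is the empirical covariance operator.
The normalization is borrowed from two-sample testing \citep{harchaoui}.
As $\Var_{\Pn}(f)=\min_c\Pn(f-c)^2$, it adds one scalar dual variable and keeps the objective in the form needed for stochastic gradients.

After maximizing over $\eta$, the objective is continuous and strongly concave in $(f,h)$.
It therefore has a unique maximizer $(\hat\eta,\hat f,\hat h)$ at $\hat\theta$. The \emph{fitted distribution} is
\[
\mathrm d\hat P=\exp\big((\hat f+\hat\eta-\psi_{\hat\theta}^T\hat h)/\epsilon_n\big)\,\mathrm d\omega .
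\]
It is a probability measure by the first order condition in $\eta$.

\subsection{Asymptotic Properties for the Whitened Kernel}
We write $x_n\ll y_n$ for $x_n/y_n\to0$.

\begin{theorem}[Efficiency for General Reference Measures]\label{th:white}
Assume a)--e) and that
\begin{itemize}
\item[i)] $\cW$ is a compact metric space and $k$ is continuous and universal. For some $a\in(0,1)$ and all $t\in(0,1]$, the unit ball of $\cF$ is covered by $\exp(Ct^{-a})$ supremum norm balls of radius $t$;
\item[j)] $B$ is bounded, and $\psi_\theta^Th\in\cF$ with $\|\psi_\theta^Th\|_\cF\le C\|h\|_\cH$ for all $\theta\in\Theta$ and $h\in\cH$;
\item[k)] $\KL(P_0\|\omega)=O_p(1)$;
\item[l)] $\lambda_n\to0$ and, with $N=N(\lambda_n)$ and $N_\infty=N_\infty(\lambda_n)$,
\[
n^{-1}\le\epsilon_n\ll(nNN_\infty)^{-1/2},\qquad n^{-2/(1+a)}\ll\epsilon_n\gamma_n\ll\frac{\lambda_n}{nN}.
\]
\end{itemize}
Then every whitened KMM estimator satisfies
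\[
\sqrt n(\hat\theta-\theta_0)=-\Xi_0\sqrt n\,\Pn[D^TV^{-1}\psi_0]+o_p(1)\overset d\to\mathcal N(0,\Xi_0).
\]
\end{theorem}

No smoothness is required of $D$, $V$ or $\mathrm dP_0/\mathrm d\omega$, and this density may vanish or be unbounded.
Section~\ref{sec:examples} gives kernels and tuning parameters that satisfy the conditions.

Let $\Pi$ be the orthogonal projection of $L^2(P_0)$ onto $\{\psi_0^Th:h\in L^2(P_Z)^m,\ E[D^Th]=0\}$.

\begin{theorem}[Fitted Distribution]\label{th:dist}
Let the assumptions of Theorem~\ref{th:white} be satisfied. For every $\phi\in\cF$,
\begin{equation}\label{eq:functional}
\sqrt n(\hat P\phi-P_0\phi)=\sqrt n\,\Pn[\phi-P_0\phi-\Pi\phi]+o_p(1)
\overset d\to\mathcal N\big(0,\Var(\phi)-P_0(\Pi\phi)^2\big).
\end{equation}
If $\omega$ is a fixed measure, then also $\KL(P_0\|\hat P)\overset p\to0$, and hence $\|\hat P-P_0\|_{\mathrm{TV}}\overset p\to0$.
\end{theorem}

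\begin{remark}
The range of $\Pi$ consists of the mean zero functions orthogonal to the tangent space of the model \eqref{eq:cmr}.
Thus \eqref{eq:functional} is the efficient expansion for $P_0\phi$; compare \citet{brown}.
If $P_0$ has no atoms, every reweighting of the sample is singular with respect to $P_0$. The second conclusion is then impossible for any estimator based on reweighting.
\end{remark}

\section{Examples}\label{sec:examples}
\paragraph{Estimating a Mean}
Let $X=\theta_0+U$ with $U$ uniform on $\{-1,1\}$. Let $Z\in\{0,1\}$ be independent of $U$, with $P(Z=1)=\pi\in(0,1)$ and $\pi\ne1/2$.
Take $\psi(x;\theta)=x-\theta$, compact intervals $\mathcal X$ and $\Theta$, and the Gaussian kernels
\[
l(z,z')=\exp(-(z-z')^2),\qquad k(w,w')=\exp(-(x-x')^2)\,l(z,z').
\]
Use the Kullback--Leibler regularizer with fixed $\epsilon$, $\lambda_n=n^{-1/4}$, $\alpha=1/n$ and any $Q$.
All assumptions of Theorem~\ref{th:fixed} and of Theorem~3.4 in \citet{kmm} hold.
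Here $V=1$, $D=-1$ and $\Xi_0=1$, and the sample mean attains the bound.

Put $\kappa_0=(1-\exp(-4))/2$, $(T_lh)(z)=E[l(z,Z)h(Z)]$ and $\mu=T_l1$.
For $u=\pm1$ we have $E[\exp(-(u-U)^2)U]=\kappa_0u$, so $TA=\kappa_0AT_l$.
Since $A$ is an isometry, $\Omega_\epsilon=(I+\kappa_0T_l/\epsilon)^{-1}$ and $h_\epsilon=-(1+\kappa_0\mu/\epsilon)$. Therefore
\[
\Xi(\epsilon)=1+\frac{\kappa_0^2\Var(\mu(Z))}{(\epsilon+\kappa_0E\mu(Z))^2}>1,
\]
because $\mu(1)-\mu(0)=(2\pi-1)(1-\exp(-1))\neq0$. For every fixed $\epsilon$, KMM is less efficient than the sample mean.

The example also explains Assumption~h).
Let $Q$ be the point mass at $(\theta_0+1,0)$ and $\alpha=\alpha_0n^{-1/2}$ with $\alpha_0>0$.
As $(I+T/\epsilon)^{-1}Ah_\epsilon=-U$, the limit has mean $\alpha_0/J_\epsilon\ne0$, also for $\epsilon=\infty$. So the order $o_p(n^{-1/2})$ is sharp.
Next let $\mathcal X=\R$, $\alpha=1/n$, and let $Q$ be the product of a Student $t_5$ law and $P_Z$.
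The integral in \eqref{eq:profile} is then infinite unless $h=0$, so $R$ does not depend on $\theta$.
Second moments under $Q$, as assumed by \citet{kmm}, therefore do not ensure consistency.

\paragraph{Smooth Moment Functions}
Let $\cW=[0,1]^d$, let $l$ be Gaussian, and let $k$ be a Mat\'ern kernel whose RKHS is the Sobolev space $H^s$ with $s>d$.
Suppose that a)--d) hold with bounded $B$ and that $\sup_\theta\|\psi_\theta\|_{H^s}<\infty$.
This includes instrumental variable regression with a smooth parametric regression function.
Condition i) holds with $a=d/s$ \citep{birman}.
Condition j) holds because $H^s$ is a Banach algebra into which $\cH_l$ embeds continuously.
By Remark~\ref{rem:rates}, condition l) holds for
\[
\epsilon_n=n^{-1},\qquad\lambda_n=n^{-\xi},\qquad\gamma_n=n^{-\xi'},\qquad 0<\xi<\xi'<\frac{s-d}{s+d}.
\]
Let $P_0$ have a Lebesgue density $p_0$ with $\int p_0\log p_0<\infty$.
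With the uniform distribution as reference measure, $\hat\theta$ is efficient and the density of $\hat P$ converges to $p_0$ in $L^1$.
Efficiency also holds for $\omega=\frac12\Pn+\frac12Q$, where $Q$ is a Gaussian kernel density estimate of fixed bandwidth conditioned on the cube.
Indeed, the density of $Q$ is bounded below, which gives k).

\section{Related Work}\label{sec:related}
Efficient estimators for CMR have been built from sieves \citep{aichen,din} and from local smoothing \citep{kta}.
Our $N$ and $N_\infty$ play the roles of the number of basis functions and their squared supremum norm in \citet{din}.
With RKHS instruments, efficiency theorems have been given for the two-step variational method of moments \citep{vmm} and for functional GEL \citep{fgel}.
Both assume bounded moment functions and an instrument penalty that vanishes more slowly than $n^{-1/2}$.
Theorem~\ref{th:fixed} with $\cF=\{0\}$ and $\alpha=0$ relaxes both requirements for normalized functional GEL.
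On the other hand, \citet{vmm} allow moment functions that are not differentiable, which we do not.
The recent kernel minimum distance estimator of \citet{li} is in general efficient only after a separate nonparametric update.

Estimators that go beyond reweighting were proposed by \citet{kmm} and \citet{smm}.
For unconditional restrictions, \citet{oryshchenko} obtain density estimates by smoothing GEL weights in a second step.
We know of no earlier efficiency theorem for an MMD or transport based GEL estimator whose reference measure stays away from $P_0$.

Covariance normalization of the MMD is due to \citet{harchaoui}, and \citet{drmmd} use it to interpolate between MMD and the $\chi^2$-divergence.
Sums of a squared MMD and a $\varphi$-divergence are studied by \citet{kale} and \citet{stein}.
Our preliminary rate argument follows \citet{newey04}, and the passage from local to global maxima is the convexity argument described by \citet{hjort}.
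The density part of the whitened objective is a penalized likelihood of the type introduced by \citet{silverman}.
The upper bound in Corollary~\ref{cor:eff} is an instance of the Kantorovich inequality.

\section{Conclusion}\label{sec:conclusion}
With a fixed kernel, KMM weights the moments by $\Omega_\epsilon^{-1}$. This is in general inefficient unless the entropy term dominates.
With a whitened kernel, KMM is efficient for any reference measure at bounded divergence, and a fixed reference measure yields a consistent density estimate.
The latter results need a compact data space and an RKHS that contains the instrumented moments.
It remains open whether these conditions can be removed, whether $NN_\infty=o(n)$ is necessary, and how the whitened estimator behaves in small samples.

\appendix
\section{Proofs}\label{sec:proofs}
\subsection{Definitions and Preliminaries}\label{sec:prelim}
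Constants $c,C>0$ do not depend on $n$ and may change from line to line.
We abbreviate ``with probability approaching one'' as w.p.a.1, and use outer probability where needed.
In this subsection and the next we assume a)--h).

Write $\rho=\rho_n$, $N=N(\rho)$, $N_\infty=N_\infty(\rho)$, $\delta=\theta-\theta_0$, and
\[
r=\sqrt{N/n},\qquad\tau=\sqrt{NN_\infty/n}\to0 .
\]
For large $n$ we have $1/2\le N\le N_\infty$. Hence $n^{-1/2}\le Cr$ and $r^2\le\tau n^{-1/2}=o(n^{-1/2})$.

For $\beta=(\eta,f,h)\in\cM=\R\times\cF\times\cH$ let $u_{\theta,\beta}=\eta+f-\psi_\theta^Th$ and $u_\beta=u_{\theta_0,\beta}$.
Rescaling the dual variables in \eqref{eq:profile} by $\epsilon_n$ gives
\[
\tilde R(\theta):=\frac{R(\theta)}{\epsilon_n}=\sup_{\beta\in\cM}G(\theta,\beta),\qquad
G(\theta,\beta)=\Pn(\eta+f)-\omega[\varphi^*(u_{\theta,\beta})]-\frac{\epsilon_n}2\|f\|_\cF^2-\frac\rho2\|h\|_\cH^2 .
\]
We give $\cM$ the inner product
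\[
\langle\beta,\beta'\rangle=P_0[u_\beta u_{\beta'}]+\epsilon_n\langle f,f'\rangle_\cF+\rho\langle h,h'\rangle_\cH,
\]
which depends on $n$. We have $P_0(\eta-\psi_0^Th)^2=\eta^2+E[h^TVh]$ and $\|f\|_\infty\le\|f\|_\cF$, and $\epsilon_n$ is bounded below.
The triangle inequality in $L^2(P_0)$ together with b) and c) therefore yields
\begin{equation}\label{eq:equiv}
c\|\beta\|^2\le\eta^2+\epsilon_n\|f\|_\cF^2+\|h\|_\rho^2\le C\|\beta\|^2 .
\end{equation}
The function $s_\beta(w)=|\eta|+|f(w)|+B(x)\sum_{j=1}^m|h_j(z)|$ dominates $|u_{\theta,\beta}|$ for every $\theta$. By \eqref{eq:equiv},
\begin{equation}\label{eq:size}
s_\beta(w)\le CB(x)(1+\ell_\rho(z))^{1/2}\|\beta\|,\qquad P_0s_\beta^2\le C\|\beta\|^2,\qquad Qs_\beta^2\le Cq_n^2\|\beta\|^2 .
\end{equation}
Call a deterministic measurable map $e:\cW\to\cM$ \emph{admissible} if $|\langle e(w),\beta\rangle|\le Cs_\beta(w)$ for all $w$ and $\beta$.
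For such maps, \eqref{eq:size} and b) give
\begin{equation}\label{eq:moments}
P_0\|e\|^2\le Cnr^2,\qquad P_0\|e\|^4\le Cn\tau^2,\qquad\|P_0[e\otimes e]\|_{\mathrm{op}}\le C .
\end{equation}
The representer of $\beta\mapsto u_\beta(w)$ is admissible, and $s_\beta$ is a sum of $m+2$ terms $|\langle e,\beta\rangle|$ with $e$ admissible.
Let $g(w)$ represent $\beta\mapsto\psi_0(x)^Th(z)$. It is admissible and $P_0g=0$.
We will expand the objective around $\bar\beta=\Pn g$.

\begin{lemma}\label{lem:moments}
For every admissible $e$,
\begin{itemize}
\item[(i)] $\|(\Pn-P_0)e\|=O_p(r)$, $\|(\Pn-P_0)[e\otimes e]\|_{\mathrm{op}}=O_p(\tau)$ and $\Pn\|e\|^4=O_p(n\tau^2)$;
\item[(ii)] $\Pn\langle e,\bar\beta\rangle^4=O_p(\tau^2/n)$;
\item[(iii)] $\|(\Pn-P_0)[e\otimes e]\,\bar\beta\|=O_p(\tau n^{-1/2})$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows from \eqref{eq:moments} and Markov's inequality, with the operator norm bounded by the Hilbert--Schmidt norm. In particular $\|\bar\beta\|=O_p(r)$.

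For (ii) write $e_i=e(W_i)$, $g_i=g(W_i)$ and
$\langle e_i,\bar\beta\rangle=n^{-1}\langle e_i,g_i\rangle+n^{-1}\sum_{j\ne i}\langle e_i,g_j\rangle$.
The average fourth power of the first term is at most $n^{-3}\,\Pn\|e\|^4\,\Pn\|g\|^4=O_p(\tau^4/n)$.
Given $W_i$, the second term is a sum of independent centered variables, and $E[\langle e_i,g_j\rangle^2\mid W_i]\le C\|e_i\|^2$.
Its fourth moment is thus at most
\[
Cn^{-2}P_0\|e\|^4+n^{-3}P_0\|e\|^4\,P_0\|g\|^4=O(\tau^2/n).
\]

For (iii) let $Y_i=e_i\otimes e_i-P_0[e\otimes e]$. The vector in question is $n^{-2}\sum_{i,j}Y_ig_j$.
Both $Y_i$ and $g_j$ are centered, so off-diagonal terms that belong to different unordered pairs are orthogonal. Hence
\[
E\Big\|n^{-2}\sum_{i\ne j}Y_ig_j\Big\|^2\le2n^{-2}E\|Y_1g_2\|^2\le2n^{-2}E\big[\|e_1\|^2\langle e_1,g_2\rangle^2\big]\le C\tau^2/n .
\]
The diagonal equals $n^{-1}\Pn[e\langle e,g\rangle]-n^{-1}P_0[e\otimes e]\bar\beta$. By Cauchy--Schwarz and (i), its norm is at most
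\[
n^{-1}\|\Pn[e\otimes e]\|_{\mathrm{op}}^{1/2}\big(\Pn[\|e\|^2\|g\|^2]\big)^{1/2}+O_p(r/n)=O_p(\tau n^{-1/2}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:representer}
For $\phi\in L^2(P_Z)^m$ let $\beta_\phi\in\cM$ represent $\beta\mapsto E[\phi^Th]$.
Then $u_{\beta_\phi}\to-(I+T/\epsilon)^{-1}A\Omega_\epsilon^{-1}\phi$ in $L^2(P_0)$, and
\[
\langle\beta_\phi,\beta_{\phi'}\rangle\to E[\phi^T\Omega_\epsilon^{-1}\phi'],\qquad
\langle\beta_\phi,\bar\beta\rangle=\Pn[\psi_0^T\Omega_\epsilon^{-1}\phi]+o_p(n^{-1/2}).
\]
\end{lemma}
\begin{proof}
The representer maximizes $E[\phi^Th]-\frac12\|\beta\|^2$. Fix $h$.
As $Ah$ is centered, the optimal $\eta$ is $-P_0f$, and $f$ solves the ridge regression $\min_f\|\iota f-Ah\|_2^2+\epsilon_n\|f\|_\cF^2$.
Its value is $\langle h,\Omega_{\epsilon_n}h\rangle_2$ and its residual is $u_\beta=-(I+T/\epsilon_n)^{-1}Ah$.
So the third component $h_n$ of $\beta_\phi$ minimizes
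\[
\|\Omega_{\epsilon_n}^{1/2}(h-\Omega_{\epsilon_n}^{-1}\phi)\|_2^2+\rho\|h\|_\cH^2 .
\]
We have $cI\preceq\Omega_{\epsilon_n}\preceq CI$ and $\Omega_{\epsilon_n}\to\Omega_\epsilon$ in operator norm.
Comparison with a fixed $h\in\cH$ gives $\limsup_n\|h_n-\Omega_\epsilon^{-1}\phi\|_2\le C\|h-\Omega_\epsilon^{-1}\phi\|_2$.
By e), $h_n\to\Omega_\epsilon^{-1}\phi$ in $L^2$, which proves the first two claims.
The third follows from $\langle\beta_\phi,\bar\beta\rangle=\Pn[\psi_0^Th_n]$ and Chebyshev's inequality, since $h_n$ is deterministic.
\end{proof}

Define $\sD:\R^p\to\cM$ by $\sD\delta=\beta_{D\delta}$. Lemma~\ref{lem:representer} gives
\begin{equation}\label{eq:score}
\sD^*\sD\to J_\epsilon,\qquad\sD^*\bar\beta=\Pn[h_\epsilon^T\psi_0]+o_p(n^{-1/2})=O_p(n^{-1/2}).
\end{equation}

\begin{lemma}\label{lem:rate}
Let $\Psi_\theta(w)=\psi(x;\theta)\,l(z,\cdot)\in\cH$.
If $\|\Pn\Psi_{\hat\theta}\|_\cH=O_p(r)$, then $\hat\delta:=\hat\theta-\theta_0=O_p(r)$.
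\end{lemma}
\begin{proof}
The map $\theta\mapsto\Psi_\theta(w)$ is continuous on a compact set and has the integrable envelope $B$.
The uniform law of large numbers gives $\sup_\theta\|(\Pn-P_0)\Psi_\theta\|_\cH=o_p(1)$.
By a) and e), the continuous function $\|P_0\Psi_\theta\|_\cH$ vanishes only at $\theta_0$. Hence $\hat\delta=o_p(1)$.
By b) and the law of large numbers,
\[
\Pn\Psi_{\hat\theta}=\Pn\Psi_{\theta_0}+(P_0\nabla_\theta\Psi_{\theta_0})\hat\delta+o_p(|\hat\delta|).
\]
The first term on the right is $O_p(n^{-1/2})$, and $P_0\nabla_\theta\Psi_{\theta_0}:\R^p\to\cH$ is injective by d) and e). The claim follows.
\end{proof}

\subsection{Asymptotic Properties for a Fixed Kernel}
Let $b\in\cM$ represent $\beta\mapsto\alpha(P_0-Q)u_\beta$. By \eqref{eq:size}, $\|b\|\le C\alpha q_n=O_p(n^{-1/2})$. Put $G_0=G(\theta_0,\bar\beta)$.

\begin{lemma}\label{lem:expansion}
For each fixed $K$, uniformly over $|\delta|\le Kr$ and $\|\Delta\|\le Kn^{-1/2}$,
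\[
G(\theta,\bar\beta+\Delta)=G_0+\langle\bar\beta,\sD\delta\rangle+\langle\sD\delta+b,\Delta\rangle-\tfrac12\|\Delta\|^2+o_p\big(n^{-1}+n^{-1/2}|\delta|\big).
\]
\end{lemma}
\begin{proof}
Call a term negligible if it is of the order of the stated remainder.
Let $\chi(t)=\varphi^*(t)-t$, so that $\chi'(t)=t+O(t^2)$ near zero.
Let $S=s_{\bar\beta}+s_\Delta$. Parts (i) and (ii) of Lemma~\ref{lem:moments} give, uniformly in $\Delta$,
\[
\Pn S^2=O_p(r^2),\qquad\Pn s_\Delta^2=O_p(1/n),\qquad\Pn S^4=o_p(1/n).
\]
The last bound implies $\max_iS(W_i)=o_p(1)$. By \eqref{eq:size} and h), the $Q$-essential supremum of $S$ is $O_p(\tau)$.

Write $\bar u=u_{\bar\beta}$ and $u'=u_{\theta,\bar\beta+\Delta}=\bar u+u_\Delta+\nu$, where $|\nu|\le|\delta|S$ by b).
The functions $\bar u$, $\bar u+u_\Delta$ and $u'$ are bounded by $S$. So w.p.a.1 all arguments of $\chi$ below lie where $\chi$ is smooth.
With $u=u_{\theta,\beta}$ we have
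\[
G(\theta,\beta)=\Pn[\psi_\theta^Th]-\Big\{\Pn\chi(u)+\frac{\epsilon_n}2\|f\|_\cF^2+\frac\rho2\|h\|_\cH^2\Big\}+\alpha(\Pn-Q)[u+\chi(u)].
\]
We compute the increment of each of the three terms from $(\theta_0,\bar\beta)$ to $(\theta,\bar\beta+\Delta)$.

\emph{First term.} Let $d_j(w)$ be the admissible representer of $\beta\mapsto\partial_{\theta_j}\psi(x;\theta_0)^Th(z)$, so that $\sum_j\delta_jP_0d_j=\sD\delta$. By b), the increment is
\[
\langle\bar\beta,\Delta\rangle+\sum_j\delta_j\langle\Pn d_j,\bar\beta+\Delta\rangle+O(|\delta|^2\Pn S)
=\langle\bar\beta,\Delta\rangle+\langle\sD\delta,\bar\beta+\Delta\rangle+O_p(r^2|\delta|).
\]
The error is negligible because $r^2=o(n^{-1/2})$.

\emph{Second term.} Pointwise,
\[
\chi(u')-\chi(\bar u)=\bar uu_\Delta+\tfrac12u_\Delta^2+O(S^2s_\Delta+|\delta|S^2).
\]
We have $\Pn[S^2s_\Delta]\le(\Pn S^4\,\Pn s_\Delta^2)^{1/2}=o_p(1/n)$, and $|\delta|\Pn S^2$ is negligible.
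By parts (iii) and (i) of Lemma~\ref{lem:moments}, $(\Pn-P_0)[\bar uu_\Delta+\frac12u_\Delta^2]=o_p(1/n)$.
Adding the penalties, the expression in braces increases by $\langle\bar\beta,\Delta\rangle+\frac12\|\Delta\|^2$ up to a negligible term.

\emph{Third term.} By Lemma~\ref{lem:moments}(i), $\alpha(\Pn-Q)u_\Delta=\langle b,\Delta\rangle+O_p(r/n)$.
By \eqref{eq:size} and $\alpha q_n=O_p(n^{-1/2})$,
\[
\alpha(\Pn+Q)s_\Delta=O_p(1/n),\qquad\alpha(\Pn+Q)|\nu|=O_p(rn^{-1/2}|\delta|).
\]
Finally $|\chi(u')-\chi(\bar u)|\le CS(s_\Delta+|\nu|)$, and $S$ is uniformly $o_p(1)$ almost everywhere for $\Pn+Q$.
The increment is therefore $\langle b,\Delta\rangle$ up to a negligible term. Combining the three terms proves the lemma.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:fixed}}
\begin{proof}
\emph{Step 1: the local profile.} Let $|\delta|\le Kn^{-1/2}$ and $\beta(\delta)=\bar\beta+\sD\delta+b$.
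Fix $t>0$. By Lemma~\ref{lem:expansion}, w.p.a.1 the values of $G(\theta,\cdot)$ on the sphere of radius $tn^{-1/2}$ around $\beta(\delta)$ are at least $t^2/(4n)$ below the value at the center.
By concavity the same is true outside the sphere. Hence, uniformly in such $\delta$,
\begin{equation}\label{eq:local}
\tilde R(\theta)=G_0+\langle\bar\beta,\sD\delta\rangle+\tfrac12\|\sD\delta+b\|^2+o_p(1/n).
\end{equation}
Since $t$ is arbitrary, we also obtain
\begin{equation}\label{eq:nearmax}
G(\theta,\beta)\ge\tilde R(\theta)-o_p(1/n)\quad\Longrightarrow\quad\|\beta-\beta(\delta)\|=o_p(n^{-1/2}).
\end{equation}
As $\varphi^*(t)\ge t$, we have $G_0\le\|\bar\beta\|^2+\alpha(\Pn-Q)u_{\bar\beta}=O_p(r^2)$. Thus
\begin{equation}\label{eq:upper}
\tilde R(\hat\theta)\le\tilde R(\theta_0)+o_p(1/n)\le G_0+O_p(1/n)\le O_p(r^2).
\end{equation}

\emph{Step 2: a preliminary rate.} Take $\beta=(0,0,rh)$ with $\|h\|_\cH\le1$, so that $|u_{\theta,\beta}|\le rB$.
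By b), $\max_iB(X_i)=O_p(n^{1/4})$, and $r=o(n^{-1/4})$. Hence $rB$ is uniformly $o_p(1)$, $\omega$-almost everywhere.
So w.p.a.1, for all $\theta\in\Theta$ and all such $h$,
\[
G(\theta,\beta)\ge r\Pn[\psi_\theta^Th]-r\alpha(\Pn+Q)B-Cr^2\omega[B^2]-\rho r^2/2 .
\]
Maximizing over $h$ gives $\tilde R(\theta)\ge r\|\Pn\Psi_\theta\|_\cH-O_p(r^2)$ uniformly in $\theta$.
By \eqref{eq:upper} and Lemma~\ref{lem:rate}, $\hat\delta=O_p(r)$.

\emph{Step 3: the rate $n^{-1/2}$.} By \eqref{eq:score}, $\|\sD\delta\|\ge c|\delta|$ for large $n$.
If $\hat\delta\ne0$, apply Lemma~\ref{lem:expansion} with $\Delta=Kn^{-1/2}\sD\hat\delta/\|\sD\hat\delta\|$. Together with \eqref{eq:upper} this gives
\[
n^{-1/2}|\hat\delta|\big(cK-\sqrt n\,|\sD^*\bar\beta|-o_p(1)\big)\le O_p(1/n).
\]
The variable $\sqrt n\,|\sD^*\bar\beta|$ is tight and does not depend on $K$.
For large $K$ the bracket exceeds one with probability as close to one as desired. Hence $\hat\delta=O_p(n^{-1/2})$.

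\emph{Step 4: the limit.} The quadratic in \eqref{eq:local} has Hessian $\sD^*\sD\to J_\epsilon\succ0$, and its minimizer is $O_p(n^{-1/2})$.
Comparing $\hat\delta$ with this minimizer gives
\[
\hat\delta=-(\sD^*\sD)^{-1}\sD^*(\bar\beta+b)+o_p(n^{-1/2}).
\]
If $\alpha q_n=o_p(n^{-1/2})$, then $\sD^*b=o_p(n^{-1/2})$, and \eqref{eq:linear} follows from \eqref{eq:score} and the central limit theorem.
If $Q\le CP_0$ is fixed, the first claim of Lemma~\ref{lem:representer} gives
\[
\sD^*b=\alpha\big\{Q[(I+T/\epsilon)^{-1}(h_\epsilon^T\psi_0)]+o(1)\big\},
\]
because $(I+T/\epsilon)^{-1}$ maps $P_0$-centered functions to $P_0$-centered functions. This yields the stated mean.
\end{proof}

\paragraph{Proof of Corollary~\ref{cor:eff}}
\begin{proof}
Let $J=J_\epsilon$ and $F=h_\epsilon J^{-1}-V^{-1}D\Xi_0$. Expanding gives $E[F^TVF]=\Xi(\epsilon)-\Xi_0$.
This proves the lower bound, with equality if and only if $F=0$.
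If $F=0$, then $h_\epsilon$ has the stated form. Conversely, $h_\epsilon=V^{-1}DM$ implies $M=\Xi_0J$ and hence $F=0$.

Let $\varkappa=1+1/\epsilon$. The operator $Y=V^{1/2}\Omega_\epsilon^{-1}V^{1/2}$ has spectrum in $[1,\varkappa]$, so $Y^2\preceq(1+\varkappa)Y-\varkappa I$.
Evaluating this inequality on $V^{-1/2}DJ^{-1}$ gives
\[
\Xi(\epsilon)\preceq(1+\varkappa)J^{-1}-\varkappa J^{-1}\Xi_0^{-1}J^{-1}\preceq\frac{(1+\varkappa)^2}{4\varkappa}\,\Xi_0 .
\]
The last step is $(J^{-1}-t\Xi_0)\Xi_0^{-1}(J^{-1}-t\Xi_0)\succeq0$ with $t=(1+\varkappa)/(2\varkappa)$.
The constant equals $1+1/(4\epsilon(1+\epsilon))$.
\end{proof}

\subsection{Asymptotic Properties for the Whitened Kernel}
We now assume a)--e) and i)--l), and drop the index $n$ from $\epsilon_n,\gamma_n,\lambda_n$.
Define $r$ and $\tau$ as before, with $\rho=\lambda$. Put $t_n=n^{-1/(1+a)}$ and $\zeta=n\epsilon\gamma N/\lambda$. Condition l) reads
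\begin{equation}\label{eq:rates}
n\epsilon\ge1,\qquad n\epsilon\tau\to0,\qquad\zeta\to0,\qquad t_n^2/(\epsilon\gamma)\to0 .
\end{equation}
It follows that $\tau\to0$, $\gamma\to0$, $\epsilon=o(n^{-1/2})$ and $\epsilon\gamma=o(1/n)$.

The idea is to split the objective into a quadratic GEL problem and a density estimation problem that does not involve $\theta$.
Write $y=\psi_\theta^Th$. By j) we may substitute $f=y+\epsilon v_0$ and $\eta=\epsilon v_1$ with $(v_0,v_1)\in\cF\times\R$.
We write $v$ both for this pair and for the function $v_0+v_1$. Then $R^{\mathrm w}(\theta)=\sup_h\Phi(\theta,h)$, where
\begin{align*}
\Phi(\theta,h)&=G^\chi(\theta,h)-\frac\gamma2\|y\|_\cF^2+\epsilon\sup_v\{\cE(v)-\langle y,v_0\rangle_n\},\\
G^\chi(\theta,h)&=\Pn y-\frac12\Var_{\Pn}(y)-\frac\lambda2\|h\|_\cH^2,\\
\cE(v)&=\Pn v-\omega[\exp(v)-1]-\frac\epsilon2\|v_0\|_n^2 .
\end{align*}
As a partial supremum of a jointly concave function, $\Phi(\theta,\cdot)$ is concave.

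The profile $R^\chi(\theta)=\sup_hG^\chi(\theta,h)$ is the instance of \eqref{eq:profile} with $\{0\}$ in place of $\cF$, entropy parameter one, $\alpha=0$ and $\varphi^*(t)=t+t^2/2$. The optimal $\eta$ in that instance is $\Pn y$.
Theorem~\ref{th:fixed} applies to it with $T=0$.
Below, $\cM$, $\bar\beta$, $\sD$ and $\beta_\phi$ refer to this instance.

\begin{lemma}\label{lem:ratio}
For each $\vartheta\in(0,1)$ there is a constant $C_\vartheta$ such that w.p.a.1, for all $v$,
\[
\max\big\{|(\Pn-P_0)v|,\ \big|(\Pn-P_0)|v|\big|\big\}\le\vartheta P_0|v|+C_\vartheta t_n\|v_0\|_\cF .
\]
\end{lemma}
\begin{proof}
It suffices to prove $|(\Pn-P_0)v_+|\le\vartheta P_0v_++C_\vartheta t_n\|v_0\|_\cF$ and to apply it to $\pm v$.
This is trivial for $v_0=0$, so by homogeneity let $\|v_0\|_\cF=1$.
If $v_1<-1$, then $v_+=0$. If $v_1>1$, then $v_+=(v_0+1)_++v_1-1$, and the claim follows from the case $v_1=1$.

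The functions $v_+$ with $|v_1|\le1$ take values in $[0,2]$.
By i) they contain a $t_n$-net in supremum norm of size at most $\exp(C_1t_n^{-a})$.
For a member $\phi$ of the net, $\Var(\phi)\le2P_0\phi$. By Bernstein's inequality, with probability at least $1-2\exp(-x)$,
\[
|(\Pn-P_0)\phi|\le2\sqrt{xP_0\phi/n}+2x/n\le\vartheta P_0\phi+(2+1/\vartheta)x/n .
\]
Take $x=2C_1t_n^{-a}=2C_1nt_n$ and a union bound. Passing from the net to all $v_+$ costs at most $3t_n$.
\end{proof}

\begin{lemma}\label{lem:coercive}
Let $\Gamma(v)=\Pn|v|+\epsilon\gamma\|v_0\|_\cF^2$ and $\Lambda=\frac32\KL(P_0\|\omega)+3$. Then w.p.a.1,
\[
\cE(v)\le\Lambda-\Gamma(v)/5\quad\text{for all }v.
\]
In particular, $\cE^*:=\sup_v\cE(v)$ lies in $[0,\Lambda]$ and is $O_p(1)$.
\end{lemma}
\begin{proof}
Let $p_0=\mathrm dP_0/\mathrm d\omega$ and $p_1=p_0(1+\frac12\operatorname{sign}v)$. Fenchel's inequality gives
\[
\exp(v)-1\ge p_1v-(p_1\log p_1-p_1+1).
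\]
We have $t\log t-t\le0$ on $[\frac12,\frac32]$ and $p_0\log p_0\ge-\exp(-1)$, so the bracket is at most $\frac32p_0\log p_0+2$.
Integrating against $\omega$ gives
\[
\cE(v)\le\Lambda-1+(\Pn-P_0)v-\tfrac12P_0|v|-\tfrac12\epsilon\gamma\|v_0\|_\cF^2 .
\]
Applying Lemma~\ref{lem:ratio} with $\vartheta=1/4$ to $v$ and then to $|v|$,
\[
(\Pn-P_0)v-\tfrac12P_0|v|\le-\tfrac14P_0|v|+Ct_n\|v_0\|_\cF\le-\tfrac15\Pn|v|+Ct_n\|v_0\|_\cF .
\]
Finally $Ct_n\|v_0\|_\cF\le\frac14\epsilon\gamma\|v_0\|_\cF^2+C^2t_n^2/(\epsilon\gamma)$, and the last term is eventually below one by \eqref{eq:rates}.
The last claim follows from $\cE(0)=0$ and k).
\end{proof}

\begin{lemma}\label{lem:split}
For each fixed $K$, uniformly over $\theta\in\Theta$ and $\|h\|_\lambda\le Kr$,
\[
\Phi(\theta,h)=G^\chi(\theta,h)+\epsilon\cE^*+o_p(1/n).
\]
Moreover, any $v$ attaining the supremum in $\Phi(\theta,h)$ satisfies $\cE(v)\ge\cE^*-o_p(1)$ and $\Gamma(v)=O_p(1)$, with the same uniformity.
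\end{lemma}
\begin{proof}
Constants may depend on $K$. By j), $\|y\|_\infty\le C\tau$ and $\|y\|_\cF\le Cr/\sqrt\lambda$. Hence
\begin{equation}\label{eq:ynorm}
\gamma\|y\|_\cF^2\le C\zeta/(n^2\epsilon)=o(1/n).
\end{equation}
Covariances are unchanged when a constant is added, so
\[
|\langle y,v_0\rangle_n|\le2\|y\|_\infty\Pn|v|+\gamma\|y\|_\cF\|v_0\|_\cF
\le C\tau\,\Gamma(v)+C\frac{\sqrt\zeta}{n\epsilon}\sqrt{\Gamma(v)}\le\kappa(1+\Gamma(v)),
\]
where $\kappa=C(\tau+\sqrt\zeta/(n\epsilon))$. By \eqref{eq:rates}, $\kappa\le n\epsilon\kappa\to0$.
Lemma~\ref{lem:coercive} gives $\Gamma(v)\le5\Lambda-5\cE(v)$, and therefore
\[
(1+5\kappa)\cE(v)-\kappa(1+5\Lambda)\le\cE(v)-\langle y,v_0\rangle_n\le(1-5\kappa)\cE(v)+\kappa(1+5\Lambda).
\]
The supremum of the middle expression is thus $\cE^*+O_p(\kappa)$. Since $\epsilon\kappa=o(1/n)$, the expansion follows.
At a maximizer the right inequality gives $\cE(v)\ge\cE^*-O_p(\kappa)$. Lemma~\ref{lem:coercive} then bounds $\Gamma(v)$.
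\end{proof}

\paragraph{Proof of Theorem~\ref{th:white}}
\begin{proof}
Fix $M$ and let $|\delta|\le Mr$. By Lemma~\ref{lem:moments}(i), uniformly in $h$,
\begin{equation}\label{eq:lin}
|\Pn y|\le|\Pn[\psi_0^Th]|+C|\delta|\,\Pn|h|=O_p(r)\|h\|_\lambda .
\end{equation}
Let $\beta=(\Pn y,0,h)$. The same lemma, the bound $|u_{\theta,\beta}^2-u_\beta^2|\le2|\delta|s_\beta^2$ and \eqref{eq:equiv} give w.p.a.1
\[
\Var_{\Pn}(y)+\lambda\|h\|_\cH^2=\Pn u_{\theta,\beta}^2+\lambda\|h\|_\cH^2=(1+o_p(1))\|\beta\|^2\ge c\|h\|_\lambda^2 .
\]
Thus $G^\chi(\theta,h)\le O_p(r)\|h\|_\lambda-c\|h\|_\lambda^2$.
For large $K$, with probability as close to one as desired, $G^\chi(\theta,h)\le-r^2$ on the sphere $\|h\|_\lambda=Kr$, whereas $G^\chi(\theta,0)=0$.
Since $r^2\ge1/(2n)$, Lemma~\ref{lem:split} shows that $\Phi(\theta,\cdot)$ is also smaller on this sphere than at zero.
By concavity, both functions are maximized inside the sphere. Hence
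\begin{equation}\label{eq:compare}
\sup_{|\delta|\le Mr}\big|R^{\mathrm w}(\theta)-\epsilon\cE^*-R^\chi(\theta)\big|=o_p(1/n).
\end{equation}
In particular, $R^{\mathrm w}(\theta_0)-\epsilon\cE^*=O_p(r^2)$.

For arbitrary $\theta\in\Theta$, apply Lemma~\ref{lem:split} to all $h$ with $\|h\|_\cH\le r$. As $B$ is bounded, this gives
\[
R^{\mathrm w}(\theta)-\epsilon\cE^*\ge r\|\Pn\Psi_\theta\|_\cH-O_p(r^2)
\]
uniformly in $\theta$. Thus $\|\Pn\Psi_{\hat\theta}\|_\cH=O_p(r)$, and $\hat\delta=O_p(r)$ by Lemma~\ref{lem:rate}.

Let $\tilde\theta$ minimize $R^\chi$ up to $n^{-2}$. By Theorem~\ref{th:fixed}, $\tilde\theta-\theta_0=O_p(n^{-1/2})$.
Applying \eqref{eq:compare} at $\hat\theta$ and $\tilde\theta$ yields $R^\chi(\hat\theta)\le\inf_\Theta R^\chi+o_p(1/n)$.
So Theorem~\ref{th:fixed} applies to $\hat\theta$ with $T=0$. The instrument in \eqref{eq:linear} is then $V^{-1}D$, which proves the claim.
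\end{proof}

\paragraph{Proof of Theorem~\ref{th:dist}}
\begin{proof}
Let $\hat y=\psi_{\hat\theta}^T\hat h$ and let $\hat v$ correspond to $(\hat\eta,\hat f)$, so that $\mathrm d\hat P=\exp(\hat v)\,\mathrm d\omega$.
The previous proof shows that $\|\hat h\|_\lambda=O_p(r)$. By Lemma~\ref{lem:split},
\begin{equation}\label{eq:vhat}
\cE(\hat v)\ge\cE^*-o_p(1),\qquad\Gamma(\hat v)=O_p(1).
\end{equation}

\emph{Expectations.} The first order condition in $f$ gives
\[
\hat P\phi=\Pn\phi-\Cov_{\Pn}(\hat y,\phi)-\gamma\langle\hat y,\phi\rangle_\cF-\epsilon\langle\hat v_0,\phi\rangle_n .
\]
The third term is $o_p(n^{-1/2})$ by \eqref{eq:ynorm}. The fourth is $O_p(\epsilon+\sqrt{\epsilon\gamma})=o_p(n^{-1/2})$ by \eqref{eq:vhat}.

For the second term put $\hat\beta=(\Pn\hat y,0,\hat h)$ and $c_\phi(Z)=E[\phi\psi_0\mid Z]$.
By Lemma~\ref{lem:split} and \eqref{eq:compare}, $G^\chi(\hat\theta,\hat h)\ge R^\chi(\hat\theta)-o_p(1/n)$.
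So \eqref{eq:nearmax} gives $\|\hat\beta-\bar\beta-\sD\hat\delta\|=o_p(n^{-1/2})$.
By \eqref{eq:lin}, $\Pn\hat y=O_p(r^2)$. Replacing $\psi_{\hat\theta}$ by $\psi_0$ in $\Pn[\phi\hat y]$ costs $O_p(r|\hat\delta|)$.
The representer of $\beta\mapsto\phi(w)\psi_0(x)^Th(z)$ is admissible, so replacing $\Pn$ by $P_0$ costs a further $O_p(r^2)$.
With Lemma~\ref{lem:representer} we obtain
\[
\Cov_{\Pn}(\hat y,\phi)=\langle\beta_{c_\phi},\hat\beta\rangle+o_p(n^{-1/2})
=\Pn[\psi_0^TV^{-1}c_\phi]+E[c_\phi^TV^{-1}D]\hat\delta+o_p(n^{-1/2}).
\]
By Theorem~\ref{th:white}, this equals $\Pn[\psi_0^Th_\phi]+o_p(n^{-1/2})$, where
\[
h_\phi=V^{-1}\big(c_\phi-D\,\Xi_0\,E[D^TV^{-1}c_\phi]\big).
\]
We have $E[D^Th_\phi]=0$. If $E[D^Th]=0$, then $E[(\phi-\psi_0^Th_\phi)\psi_0^Th]=E[(c_\phi-Vh_\phi)^Th]=0$.
Hence $\psi_0^Th_\phi=\Pi\phi$, and \eqref{eq:functional} follows from the central limit theorem.

\emph{Divergence.} Let $\omega$ be fixed.
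The Donsker--Varadhan formula \citep[Lemma~1.4.3]{dupuis} states that $\KL(P_0\|\omega)$ is the supremum of $P_0v-\log\omega[\exp(v)]$ over bounded continuous $v$.
Optimizing over an additive constant shows that it is also the supremum of $P_0v-\omega[\exp(v)-1]$.
By universality, $v$ may be restricted to $\cF$.
For fixed $v\in\cF$ we have $\cE(v)\overset p\to P_0v-\omega[\exp(v)-1]$. Therefore $\cE^*\ge\KL(P_0\|\omega)-o_p(1)$.
Since $\omega[\exp(\hat v)]=1$, \eqref{eq:vhat} gives
\[
\Pn\hat v\ge\cE(\hat v)\ge\KL(P_0\|\omega)-o_p(1).
\]
By \eqref{eq:vhat} and \eqref{eq:rates}, $t_n\|\hat v_0\|_\cF=o_p(1)$.
Lemma~\ref{lem:ratio} with $\vartheta=1/2$ now gives $P_0|\hat v|=O_p(1)$. With arbitrarily small $\vartheta$ it gives $(\Pn-P_0)\hat v=o_p(1)$. Consequently
\[
0\le\KL(P_0\|\hat P)=\KL(P_0\|\omega)-P_0\hat v\le o_p(1).
\]
Convergence in total variation follows from Pinsker's inequality.
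\end{proof}

\end{document}
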